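# Task Adaptation from Skills: A Short Proof by Concavity of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Information Skill Learning (MISL) pretrains a set of skills without reward. Yang et al. (2024) related its solutions to downstream tasks: when two solutions share a skill, the one in which that skill is more separable gives it more probability and has a lower adaptation cost. Their proof combines the minimax geometry of mutual information with three derivative computations. We prove the theorem in three short steps, using only concavity of entropy and averaging, with no restriction on the number of skills. The cost in the theorem's formula is an upper bound on the cost from the nearest skill, and we show by example that the nearest-skill cost cannot be put in its place. We also give a short proof of their vertex discovery theorem, with an explicit rule for ties.

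## 1 Introduction

Reinforcement learning from scratch is expensive, so it is attractive to learn reusable behaviors before any reward is known. A standard method is **MISL**, which maximizes the mutual information $I(S;Z)$ between the visited state and the chosen skill. Eysenbach et al. (2022) analyzed adaptation that starts from the average state distribution of the learned skills. In practice, adaptation usually starts from one skill.

Yang et al. (2024) studied this second setting. They measure the separability of a skill $z$ by $I(S;\mathbf 1_z)$, where $\mathbf 1_z$ indicates the event $Z=z$, and call its minimum over learned skills **LSEPIN**. Their main result, Theorem 3.1, links $I(S;\mathbf 1_z)$ to adaptation cost and underlies their analysis of LSEPIN.

The original proof first places all MISL solutions on one KL sphere, using a minimax theorem and the optimality conditions for mutual information. It then differentiates $I(S;\mathbf 1_z)$ with respect to $p(z)$. Determining the sign takes the equal radii, two convexity arguments and a difference quotient.

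We compare two solutions directly. They have the same average state distribution, so subtracting their decompositions into "$z$" and "not $z$" gives a mixture identity. Concavity of entropy, applied once to that identity, replaces the analysis of radii and derivatives.

This paper contributes:

1. A self-contained elementary proof of Theorem 3.1 of Yang et al. and its corollary (Appendices C.1 and C.2).
2. An example showing that the comparison fails for the nearest-skill cost (Appendix D).
3. As a supplement, a short proof of their vertex discovery theorem (Appendix E).

Appendix A compares the two proofs of the main theorem, and Appendix B answers questions about its hypotheses.

## 2 Preliminaries

Fix a finite MDP without reward, with state space $\mathcal S$. Its feasible discounted state distributions form a convex polytope $\mathcal C$ with vertex set $\mathcal V$. Each skill $z$ has a state distribution $q_z=p(S\mid z)\in\mathcal C$, and every point of $\mathcal C$ belongs to some skill. A task is a reward function $r$ on $\mathcal S$, and $p^r$ is a vertex that maximizes its expectation. Logarithms are in base 2.

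### 2.1 Mutual information skill learning

A skill distribution $p$ has a finite support $\mathcal Z$, its *skill set*, and an average state distribution $\mu_p=\sum_y p(y)q_y$. Under $p$,

$$
I(S;Z)=H(\mu_p)-\sum_y p(y)H(q_y).\tag{1}
$$

A *MISL solution* is a skill distribution that maximizes (1). The one analytic fact we use about the entropy $H$ is that it is strictly concave, because $-x\log x$ is.

### 2.2 Adaptation costs

Following Yang et al., put

$$
D_y(r)=D_{\mathrm{KL}}(q_y\,\|\,p^r),\qquad C(r)=I(S;Z)+D_{\mathrm{KL}}(\mu_p\,\|\,p^r).
$$

They write $C_z(r)$ for $C(r)$. For a skill $z$ and a set of tasks $\mathcal R_z$, the cost in their theorem and its maximum are

$$
A(r)=\frac{C(r)-p(z)D_z(r)}{1-p(z)},\qquad \mathrm{IC}_z=\max_{r\in\mathcal R_z}A(r).\tag{2}
$$

The maximum exists because there are finitely many targets $p^r$. We set it to $0$ if $\mathcal R_z$ is empty.

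## 3 Theoretical results

Informally, we show three things:

1. Among MISL solutions, a shared skill can be more separable only by being more probable.
2. The average cost over all skills is the same for every solution. More weight on the farthest skill therefore lowers the average over the others.
3. Repeatedly moving as far as possible from the hull of the known skills finds every vertex.

### 3.1 How separability controls adaptation cost

A subscript $i$ marks a quantity computed under $p_i$.

**Theorem 3.1** (Yang et al., 2024, Theorem 3.1). *Let $p_1,p_2,\dots$ be MISL solutions whose skill sets $\mathcal Z_i$ share a skill $z$, with $p_i(z)<1$. Let $\mathcal R_z$ be any set of tasks for which $z$ is farthest in every skill set:*

$$
D_y(r)\le D_z(r)<\infty\qquad\text{for all } i,\ y\in\mathcal Z_i,\ r\in\mathcal R_z .
$$

*(a) If $I_2(S;\mathbf 1_z)>I_1(S;\mathbf 1_z)$, then $p_2(z)>p_1(z)$.*

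*(b) In that case $A_2(r)\le A_1(r)$ for all $r\in\mathcal R_z$, and $\mathrm{IC}_{z,2}\le \mathrm{IC}_{z,1}$. These inequalities are strict if $\mathcal R_z$ is nonempty and $z$ is the unique farthest skill for each of its tasks.*

*(c) For every $i$ and $r\in\mathcal R_z$,*

$$
\min_{y\in\mathcal Z_i}D_y(r)\ \le\ \mathbb E_i\big[D_Z(r)\mid Z\ne z\big]\ =\ A_i(r)\ \le\ \mathrm{IC}_{z,i}.
$$

The proof is in Appendix C.1. To see why (a) holds, lower $p(z)$ while keeping the average state distribution fixed. The mass removed from $z$ must be supplied by the other skills, so their combined state distribution is mixed with $q_z$. Mixing cannot decrease entropy, so the label $\mathbf 1_z$ cannot become more informative.

**Definition 3.1** (Yang et al., 2024). The worst-case adaptation cost of a skill set $\mathcal Z$ is $\mathrm{WAC}=\max_r\min_{y\in\mathcal Z}D_y(r)$.

**Corollary 3.1.1** (Yang et al., 2024, Corollary 3.1.1). *Take a MISL solution with at least two skills and with $D_y(r)$ finite for all learned skills and all tasks. Let $\mathcal R_z$ consist of the tasks for which $z$ is a farthest learned skill. Then $\mathrm{WAC}\le\max_{z\in\mathcal Z}\mathrm{IC}_z$.*

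### 3.2 Which adaptation cost decreases

The statement of Yang et al. says "adaptation cost" and gives (2) as its formula. Their proof shows that (2) bounds the nearest-skill cost and that this bound decreases, as in parts (c) and (b) above. Their discussion might also be read as claiming that the nearest-skill cost itself decreases. That reading is false.

**Proposition 3.2.** *There is a six-state MDP with two four-skill MISL solutions, a shared skill $z$, and a task $r$ for which $z$ is the unique farthest skill in both, such that*

$$
I_2(S;\mathbf 1_z)>I_1(S;\mathbf 1_z)
\qquad\text{and}\qquad
\min_{y\in\mathcal Z_2}D_y(r)>\min_{y\in\mathcal Z_1}D_y(r).
$$

The example is in Appendix D. It plays no part in the proof of Theorem 3.1.

### 3.3 Discovering all vertices

Let $W$ be the Wasserstein distance of order $k\in[1,\infty)$ for a metric on $\mathcal S$. At iteration $i$, the PWSEP algorithm of Yang et al. chooses

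$$
x_i\in\operatorname*{arg\,max}_{x\in\mathcal C}\ \min_{y\in K_i}W(x,y).\tag{3}
$$

Here $K_0$ consists of one arbitrary point of $\mathcal C$, and $K_i=\operatorname{conv}\{x_0,\dots,x_{i-1}\}$ for $i\ge1$.

**Theorem 3.3** (cf. Yang et al., 2024, Theorem 3.5). *If ties in (3) are broken in favor of least entropy, then $\{x_0,\dots,x_{|\mathcal V|-1}\}=\mathcal V$.*

The proof is in Appendix E.

**Remark 3.3.1.** The original proof also treats ties separately, by temporarily enlarging the hull and optimizing again. Some rule is necessary, as Appendix E shows. The use of convexity is theirs, and the entropy rule replaces their discussion of parallel faces.

## 4 Related Work

The closest work is Yang et al. (2024), to whom Theorems 3.1 and 3.3 and the corollary are due. We know of no other proof of Theorem 3.1. We keep their idea of averaging the costs and removing the farthest skill. Our change is in how separability is compared with probability. The polytope viewpoint and the vertex discovery problem come from Eysenbach et al. (2022). More recently, Ji et al. (2026) related empowerment to adaptation under random rewards, and Modirshanechi et al. (2026) related MISL to goal reaching. Those results concern other measures of adaptation.

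Our tools are classical. Step 1 below is the usual argument that a channel has a unique capacity-achieving output distribution (see Gallager, 1968). Step 2 can be viewed as an instance of data processing (see Cover and Thomas, 2006), in which the label $\mathbf 1_z$ is randomly switched from one to zero. Identity (5) is known as the compensation identity or golden formula (see Polyanskiy and Wu, 2025). We prove each directly. Kumar and Manolakos (2012) also studied capacity-achieving inputs through the indicator of one symbol. They vary its probability with the two conditional output laws fixed, whereas here the output marginal is fixed.

Greedy selection by distance from the current hull appears in Gillis (2014) and Blum et al. (2016). Alegre et al. (2022) approached vertex discovery through successor features.

## 5 Conclusion

The link between separability and adaptation cost rests on two facts: all MISL solutions have the same state marginal, and mixing cannot decrease entropy. The proof also identifies the quantity being controlled, which is the mean cost over the skills other than the farthest one. A guarantee that the nearest skill improves would need further assumptions.

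## A Summary of the simplification

| Claim | Yang et al. (Appendices C.1 and E) | This paper |
|---|---|---|
| Solutions share one marginal | Minimax theorem and strict convexity of KL | Average two solutions |
| Learned skills have equal KL radius | Imported from Eysenbach et al. | Not needed |
| Higher $I(S;\mathbf 1_z)$ forces higher $p(z)$ | Two derivatives, two convexity arguments, equal radii | Concavity applied to (4) |
| The mean cost is $C(r)$ | Direct expansion | Same |
| Higher $p(z)$ lowers the cost | A third derivative | Read off from (6) |

## B Frequently asked questions

### B.1 Do the conditions $p_i(z)<1$ and $D_z(r)<\infty$ weaken the theorem?

No. Formula (2) is undefined without them. They are also automatic when one solution has higher $I(S;\mathbf 1_z)$ than another and $z$ is the unique farthest skill.

If some $p_i(z)=1$, the maximum of (1) is zero. Then $I(S;\mathbf 1_z)=0$ for every solution, so none is higher than another.

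If $D_z(r)=\infty$, some state has $q_z(s)>0=p^r(s)$. The other skills have finite cost, so they vanish at $s$. The common marginal of Step 1 then satisfies $\mu(s)=p_i(z)q_z(s)$ for every $i$. Hence $p_1(z)=p_2(z)$, contradicting part (a), whose proof does not involve $r$.

### B.2 Is the hypothesis of at most $|\mathcal S|$ skills needed?

No. The proof never uses the sizes of the skill sets.

### B.3 What if the MISL objective is not maximized?

Optimality is used only in Step 1. The theorem therefore holds for any skill distributions with a common marginal and a common value of $I(S;Z)$. This includes the extension in Appendix C.4 of Yang et al., which assumes a common marginal and equal KL radii.

## C Proofs for Section 3.1

### C.1 Proof of Theorem 3.1

**Step 1: all solutions have the same marginal.** In (1), the first term is strictly concave in $\mu_p$ and the second is linear in $p$. If two solutions had different marginals, their average would have larger mutual information, which is impossible. So all solutions share one marginal $\mu$. They also share the value of $I(S;Z)$, and hence the function $C(r)$.

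**Step 2: higher separability forces higher probability.** Let $t_i=p_i(z)$, and let $\nu_i$ be the law of $S$ given $Z\neq z$ under $p_i$. Thus $\mu=t_iq_z+(1-t_i)\nu_i$. Suppose $t_2\le t_1$. Equating the two expressions for $\mu$ gives

$$
(1-t_2)\,\nu_2=(t_1-t_2)\,q_z+(1-t_1)\,\nu_1 .\tag{4}
$$

The coefficients on the right are nonnegative and sum to $1-t_2$. By concavity,

$$
(1-t_2)H(\nu_2)\ \ge\ (t_1-t_2)H(q_z)+(1-t_1)H(\nu_1).
$$

Adding $t_2H(q_z)$ to both sides gives $H_2(S\mid\mathbf 1_z)\ge H_1(S\mid\mathbf 1_z)$. Subtracting from $H(\mu)$ gives $I_2(S;\mathbf 1_z)\le I_1(S;\mathbf 1_z)$. This is the contrapositive of (a).

**Step 3: higher probability lowers the cost.** Fix $r\in\mathcal R_z$. Average $D_y(r)=-H(q_y)-\sum_s q_y(s)\log p^r(s)$ over $y\sim p_i$ and use (1):

$$
\mathbb E_i[D_Z(r)]=I(S;Z)-H(\mu)-\sum_s\mu(s)\log p^r(s)=C(r).\tag{5}
$$

Removing the term $Z=z$ and renormalizing,

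$$
\mathbb E_i\big[D_Z(r)\mid Z\ne z\big]=A_i(r)=D_z(r)-\frac{D_z(r)-C(r)}{1-t_i}.\tag{6}
$$

A minimum is at most a mean, which gives (c). Since $z$ is farthest, (5) gives $D_z(r)\ge C(r)$, strictly if $z$ is uniquely farthest. So the right side of (6) is nonincreasing in $t_i$, and strictly decreasing in the unique case. Applying (a) and then maximizing over $r$ gives (b). ∎

### C.2 Proof of Corollary 3.1.1

Every task $r$ has a farthest learned skill $z$, so $r\in\mathcal R_z$. By part (c), $\min_y D_y(r)\le\mathrm{IC}_z$. Maximize over $r$. ∎

## D Example where higher separability raises the nearest-skill cost

*Proof of Proposition 3.2.* The states are $0,1,\dots,5$. The agent starts at $0$, and the discount is any $\gamma\in(0,1)$. Let $u_{ab}$ be the uniform distribution on $\{a,b\}$. There are seven actions. Whatever the current state, they draw the next state from the following distributions on $\{1,\dots,5\}$:

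$$
u_{12},\ u_{13},\ u_{23},\ u_{34},\ u_{35},\ u_{45},\qquad \rho=w/18,\quad w=(1,3,10,2,2).
$$

The feasible state distributions are exactly $(1-\gamma)\delta_0+\gamma x$, with $x$ in the convex hull of these seven. The map $x\mapsto(1-\gamma)\delta_0+\gamma x$ multiplies every KL divergence by $\gamma$, and hence also $I(S;Z)$ and $I(S;\mathbf 1_z)$. We may therefore compute with $x$.

**Two MISL solutions.** We have $H(u_{ab})=1$, and Jensen's inequality gives

$$
H(\rho)\ge-\log\sum_s\rho(s)^2=\log\frac{324}{118}>1 .
$$

By concavity, every feasible $x$ has $H(x)\ge1$, so $I(S;Z)\le\log5-1$. Both distributions below have a uniform marginal and use only skills of entropy $1$. They attain the bound and are MISL solutions.

| Skill | $u_{12}$ | $u_{13}$ | $u_{23}$ | $u_{34}$ | $u_{35}$ | $u_{45}$ |
|---|---|---|---|---|---|---|
| $p_1$ | 1/5 | 1/5 | 1/5 | 0 | 0 | 2/5 |
| $p_2$ | 2/5 | 0 | 0 | 1/5 | 1/5 | 1/5 |
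| $w_aw_b$ | 3 | 10 | 30 | 20 | 20 | 4 |

**Separability.** Let $z=u_{12}$, and let $h$ be the binary entropy. Under $p_2$ the state determines $\mathbf 1_z$, so

$$
I_2(S;\mathbf 1_z)=h(2/5)>h(1/5)\ge I_1(S;\mathbf 1_z).
$$

**Cost.** Let $r$ be the indicator of state $3$. Since $\rho(3)>1/2$, its unique optimum is $\rho$. Moreover,

$$
D_{\mathrm{KL}}(u_{ab}\,\|\,\rho)=\frac12\log\frac{81}{w_aw_b}.
$$

By the last row of the table, $z$ is the unique farthest skill in both solutions. The nearest-skill cost is $\frac12\log\frac{81}{30}$ under $p_1$, and has the larger value $\frac12\log\frac{81}{20}$ under $p_2$. ∎

## E Proof for vertex discovery

*Proof of Theorem 3.3.* Fix $i$ and put $f(x)=\min_{y\in K_i}W(x,y)^k$. This function is continuous, so a maximizer of least entropy exists by compactness. It is also convex: $f(x)$ is the least cost of a transport plan from $x$ into the convex set $K_i$, and mixing plans mixes their marginals and costs.

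Suppose $x_i$ were the midpoint of two distinct points of $\mathcal C$. By convexity of $f$, both would be maximizers. By strict concavity of $H$, one would have lower entropy than $x_i$, a contradiction. So $x_i$ is a vertex.

If $1\le i<|\mathcal V|$, some vertex is not among $x_0,\dots,x_{i-1}$. Being extreme in $\mathcal C$, it lies outside $K_i$, so $f$ is positive there. Hence $f(x_i)>0$, and $x_i$ is new. The first $|\mathcal V|$ iterations thus return $|\mathcal V|$ distinct vertices. ∎

**Why a rule for ties is necessary.** Use the construction of Appendix D with three actions $\delta_1,\delta_2,\delta_3$ and unit distance between distinct states. Then $\mathcal C$ is a triangle and $W^k$ is total variation. Once one vertex is found, every point of the opposite edge maximizes (3). Choosing its midpoint leaves one iteration for two missing vertices.
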